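# Sharp Rates for Two-Hidden-Layer XNets Across Curved Algebraic Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An XNet with one hidden layer of Cauchy activations approximates a step on the line at a root-exponential rate. We determine what happens when the step is curved. Fix $d\ge2$, and let $f$ be piecewise polynomial on a semialgebraic partition of $[-1,1]^d$, with an interface whose Gaussian curvature is nonzero somewhere. With unrestricted weights, the best $L^2$ error at width $N$ is $N^{-\Theta(1)}$ for one hidden layer and

$$\exp\big(-\Theta(N^{(d+1)/(2d)})\big)$$

for two. The lower bound is stronger than the one given by the degree of the network. It rests on a zero estimate: a width-$N$ shallow network can stack only $O(N^{1/d})$ sheets of a level set against such an interface.

We also prove that two-layer Kolmogorov–Arnold Networks (KANs) with piecewise rational edges, including splines, converge only polynomially across non-additive interfaces in $\mathbb R^3$, such as a tilted ellipsoid. For three or more hidden layers, our bounds separate all consecutive depths but do not match.

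## 1 Introduction

Can a well-chosen activation do the work of depth? Li, Zheng and Xia [11] argue that it can, using XNet [10], whose neurons apply the *Cauchy activation*

$$\phi(z)=\frac{\lambda_1z+\lambda_2}{z^2+\lambda_3^2},\qquad \lambda_1,\lambda_2\in\mathbb R,\quad \lambda_3\in\mathbb R\setminus\{0\}.$$

They establish high-order rates for analytic targets and report a large advantage over KANs on the Heaviside function. Their Remark 3.3 connects this advantage with Newman's theorem [14] and calls for a theory beyond analytic targets.

In several variables, the natural successor of the Heaviside function is a jump across a hypersurface. An XNet with $\ell$ hidden layers of width $N$ is a rational function of degree $O(N^\ell)$. Univariate theory therefore limits its error to $\exp(-O(N^{\ell/2}))$, and a flat jump attains this rate. We show that curvature changes the answer.

**Main theoretical result.** Let the target be piecewise polynomial on semialgebraic pieces, with an interface of nonzero Gaussian curvature. For two hidden layers of large widths $N_1$ and $N_2\ge N_1^{1/d}\log^2N_1$, the best $L^2$ error $\varepsilon$ satisfies

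$$\log^2(1/\varepsilon)\asymp N_1^{1/d}\,N_2 .$$

The second layer counts in full, while the first is worth only the $d$-th root of its width. Theorem 3.2 gives the formal statement, and Appendix A contains the proofs.

**Further results.** For the same targets:

- **One hidden layer** gives only polynomial convergence.
- **Each added hidden layer** strictly improves the rate.
- **Two-layer KANs** with rational edges cannot beat $\exp(-O(\sqrt N))$. For a non-additive interface in $\mathbb R^3$, they converge only polynomially, even with piecewise rational edges and free knots.

**Why this matters.** These lower bounds hold for individual targets as simple as a ball, and they allow arbitrarily large, cancelling weights. They show that the near-exponential accuracy of XNet survives curvature, and that a second hidden layer is necessary and sufficient for it.

## 2 Related Work

**Rational Approximation of Singularities.** Root-exponential approximation of jumps and kinks goes back to Zolotarev (see [1]), Newman [14] and Gonchar [8]. Lemma A.1 is a localized form of the classical Blaschke-product lower bound. Boullé, Herremans and Huybrechs [3] approximate multivariate functions by clustering curves of poles at a singular curve. We ask how many such polar sheets a network of given widths can produce.

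**Rational Networks.** Telgarsky [20] compared ReLU networks with rational functions. Boullé, Nakatsukasa and Townsend [4] and Tang and Townsend [19] proved expressivity advantages for rational activations. Their lower bounds for rational networks come from univariate rational approximation, which does not distinguish a sphere from a hyperplane. Our construction uses the composition of Zolotarev functions, as in [4, 13], and the standard reproduction of polynomials by shallow networks [16].

**Depth Separation.** Radial functions and ball indicators separate one hidden layer from two in high dimension [6, 18], and Safran [17] gives a depth hierarchy for ReLU networks. We work in fixed dimension, and our main point is a matching lower bound for the *deeper* network. Its proof bounds the dimension of a space of derivatives, an idea familiar from apolarity and from Nisan and Wigderson [15]. The new ingredient is a family of derivatives adapted to the osculating paraboloid.

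**Kolmogorov Superpositions.** KANs [12] are modelled on Kolmogorov's theorem [9], which fails for smooth inner functions fixed in advance [21]. Our obstruction applies to trainable inner functions. It uses the classical curvature of a 3-web [2], which also appears in the work of Elekes and Rónyai [7].

## 3 Theory of XNet Across Interfaces

### 3.1 Targets and Accuracy

Let $K=[-1,1]^d$ with $d\ge2$. A *target* is a finite sum

$$f=\sum_i G_i\operatorname{sgn}P_i$$

with real polynomials $G_i$ and $P_i\not\equiv0$. A product of signs is the sign of a product. Hence every function that is polynomial on each cell of a finite semialgebraic partition has this form almost everywhere.

An *interface* of $f$ is a connected piece of real-analytic hypersurface in the interior of $K$, on whose two sides $f$ equals two different polynomials almost everywhere. Both jumps and kinks qualify. The *curvature rank* $\kappa$ of an interface is the largest rank of its second fundamental form. Thus $\kappa=d-1$ means that the Gaussian curvature is nonzero somewhere.

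The *accuracy* of a class $\mathcal F$ is

$$\operatorname{acc}(\mathcal F)=-\log\inf_{F\in\mathcal F}\|f-F\|_{L^2(K)}.$$

Constants $c,C>0$, including those implicit in $\asymp$, may depend on the target and the depth, but never on widths or weights. All widths and sizes are assumed to exceed such a constant.

### 3.2 Limitations of Two-Layer KANs

Let $\mathcal K(N)$ consist of the almost everywhere finite functions

$$F(x)=\sum_q\Phi_q\Big(\sum_{p=1}^d\phi_{q,p}(x_p)\Big)$$

whose edges $\Phi_q,\phi_{q,p}$ are real and piecewise rational, with total size at most $N$. The size is the sum of $1+\text{degree}$ over all pieces of all edges. Knots are free and jumps are allowed. In the subclass $\mathcal K_{\rm rat}(N)$, each edge is a single rational function, for example a sum of Cauchy activations.

For $d=3$, call an interface *non-additive* if it contains a graph $x_3=g(x_1,x_2)$ on which $\partial_1g$, $\partial_2g$ and

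$$\mathcal W(g)=\partial_1\partial_2\log|\partial_1g/\partial_2g|$$

are nonzero. The equation $\mathcal W(g)\equiv0$ is the classical test for the local form $g=\Psi(a(x_1)+b(x_2))$.

**Theorem 3.1 (Two-Layer KANs).** *Let $f$ be a target.*

*(a) If $f$ has an interface with $\kappa\ge1$, then $\operatorname{acc}(\mathcal K_{\rm rat}(N))\le C\sqrt N$. This order is attained for the indicator of a ball.*

*(b) If $d=3$ and $f$ has a non-additive interface, then $\operatorname{acc}(\mathcal K(N))\asymp\operatorname{acc}(\mathcal K_{\rm rat}(N))\asymp\log N$.*

See Appendix A.7 for the proof.

### 3.3 Cauchy Networks

Let $\mathcal X(N_1,\dots,N_\ell)$ be the class of fully connected networks with $\ell$ hidden layers of the indicated widths and an affine output. Each neuron has its own Cauchy activation. No parameter is bounded.

**(1) The Rate with Two Hidden Layers.**

**Theorem 3.2 (Sharp Rate).** *Every target satisfies*

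$$\operatorname{acc}(\mathcal X(N_1,N_2))\ge c\sqrt{N_1^{1/d}N_2}.$$

*If the target has an interface of curvature rank $\kappa\ge1$, then*

$$\operatorname{acc}(\mathcal X(N_1,N_2))\le C\Big(\sqrt{N_1^{1/(\kappa+1)}N_2}+N_1^{1/(\kappa+1)}\log N_1\Big).$$

*For $\kappa=d-1$, the bounds match whenever $N_2\ge N_1^{1/d}\log^2N_1$. In particular,*

$$\operatorname{acc}(\mathcal X(N,N))\asymp N^{(d+1)/(2d)}.$$

*Sketch.* (1) The first layer can produce all polynomials of degree about $N_1^{1/d}$. The second assembles from them a Zolotarev function of $P_i$ of degree about $N_1^{1/d}N_2$. (2) Conversely, accuracy $L$ forces about $L^2$ poles exponentially close to the interface, on many transversal lines. (3) These poles lie on $2N_2$ complex level sets of shallow networks, and Theorem 3.3 limits the contribution of each. See Appendices A.5 and A.6. □

**(2) The Zero Estimate.** Write points as $(x,y)$, with $d-1$ coordinates in $x$. Zeros and poles are counted with multiplicity.

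**Theorem 3.3 (Zeros Near a Curved Hypersurface).** *Let $g$ be real analytic near a closed cube $Q\subset\mathbb R^{d-1}$, with Hessian of rank at least $\kappa\ge1$ throughout $Q$. There is $C=C(g,Q)$ with the following property. Let*

$$v=\sum_{j=1}^M\frac{b_j}{\Lambda_j}\not\equiv0,\qquad M\ge2,$$

*where $b_j\in\mathbb C$ and the $\Lambda_j$ are nonzero complex affine functions. Put $J=\lceil\kappa M^{1/(\kappa+1)}\rceil$, and let $0<\eta\le M^{-CJ}$. Then, for all $x\in Q$ outside a set of measure at most $\eta^{1/18}$, the function $v(x,\cdot)$ has fewer than $3J$ zeros in the complex disc $|y-g(x)|\le\eta$.*

Curvature is essential. For $g=0$, a sum depending on $y$ alone can vanish to order $M-1$ on the whole hyperplane.

**(3) Other Depths.**

**Theorem 3.4 (Depth Hierarchy).** *Let $f$ be a target with an interface of curvature rank $\kappa\ge1$. Then $\operatorname{acc}(\mathcal X(N))\asymp\log N$. For $\ell\ge2$ hidden layers,*

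$$cN^{(\ell-1+1/d)/2}\le\operatorname{acc}(\mathcal X(N,\dots,N))\le CN^{\ell/2}.$$

The lower exponent at depth $\ell+1$ exceeds the upper exponent at depth $\ell$ by $1/(2d)$. Hence all consecutive depths are separated.

*Remark 3.5.* In our constructions, the weight matrices between hidden layers have bounded rank. Stored in factored form, the networks have $O(N)$ parameters, as do the KANs in $\mathcal K(N)$.

*Remark 3.6.* The upper bounds on accuracy also hold for rational activations of any bounded degree $r$, provided no neuron reaches a pole on $K$. By partial fractions and difference quotients, such an activation is a limit of sums of $O(r)$ shifted and scaled Cauchy activations, locally uniformly away from its poles.

## 4 Model Targets

Table 1 applies the theorems to two indicator functions. The first is that of a ball inside $K$. The second is that of the tilted ellipsoid

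$$x_1^2+x_1x_2+x_2^2+x_3^2<\tfrac12 .$$

Its boundary is non-additive, since $\mathcal W(g)=2(x_1+2x_2)^{-2}-2(2x_1+x_2)^{-2}$.

**Table 1: Best $L^2$ error at width or size $N$.**

| Architecture | Ball in $\mathbb R^d$ | Tilted ellipsoid in $\mathbb R^3$ |
|---|---|---|
| XNet, one hidden layer | $N^{-\Theta(1)}$ | $N^{-\Theta(1)}$ |
| Two-layer KAN, rational edges | $\exp(-\Theta(N^{1/2}))$ | $N^{-\Theta(1)}$ |
| Two-layer KAN, piecewise rational edges | $0$ | $N^{-\Theta(1)}$ |
| **XNet, two hidden layers** | $\exp(-\Theta(N^{(d+1)/(2d)}))$ | $\exp(-\Theta(N^{2/3}))$ |

The zero entry comes from applying a step to a sum of squares. Thus neither of the last two architectures dominates the other. Theorem 3.1 does not cover a SiLU base term on the edges. It also cannot extend to three KAN layers, which represent $\operatorname{sgn}P$ exactly.

## 5 Conclusion and Outlook

Across an algebraic interface of nonzero Gaussian curvature, XNet needs two hidden layers for near-exponential convergence, and its exponent is then $(d+1)/(2d)$.

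We have not determined the exponent for $\ell\ge3$. We conjecture that for these interfaces it is $(\ell-1+1/d)/2$. Proving this would require a version of Theorem 3.3 for deep pre-activations. The sharp rate for degenerate interfaces, such as cones, is also left open.

## References

[1] N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. AMS, 1990.

[2] W. Blaschke and G. Bol. *Geometrie der Gewebe*. Springer, 1938.

[3] N. Boullé, A. Herremans, and D. Huybrechs. Multivariate rational approximation of functions with curves of singularities. arXiv:2312.13202.

[4] N. Boullé, Y. Nakatsukasa, and A. Townsend. Rational neural networks. *NeurIPS*, 2020.

[5] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izvestiya*, 7, 1973.

[6] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[7] G. Elekes and L. Rónyai. A combinatorial problem on polynomials and rational functions. *J. Combin. Theory Ser. A*, 89, 2000.

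[8] A. A. Gonchar. Estimates of the growth of rational functions and some of their applications. *Math. USSR-Sbornik*, 1, 1967.

[9] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

[10] X. Li, Z. Xia, and H. Zhang. Cauchy activation function and XNet. *Neural Networks*, 188:107375, 2025.

[11] X. Li, X. Zheng, and Z. Xia. From Kolmogorov to Cauchy: Shallow XNet surpasses KANs. *NeurIPS*, 2025.

[12] Z. Liu et al. KAN: Kolmogorov–Arnold networks. *ICLR*, 2025.

[13] Y. Nakatsukasa and R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions. *SIAM Review*, 58, 2016.

[14] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

[15] N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.

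[16] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

[17] I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

[18] I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.

[19] M. Tang and A. Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390.

[20] M. Telgarsky. Neural networks and rational functions. *ICML*, 2017.

[21] A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys*, 22, 1967.

## A Proofs

### A.1 Reduction to Transversal Lines

We use the Remez inequality [5]. If $T$ is a polynomial of degree at most $m$, $Q\subset\mathbb R^n$ is a cube, and $E\subset Q$ has positive measure, then

$$\sup_Q|T|\le(4n|Q|/|E|)^m\sup_E|T|.$$

Fix an interface. After permuting coordinates, we find a closed cube $Q\subset\mathbb R^{d-1}$, a function $g$ analytic near $Q$, and $0<\tau\le1$ such that

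$$f=f_-+p\,\mathbf 1_{y>g(x)}\quad\text{a.e. on }\{x\in Q,\ |y-g(x)|\le\tau\}\subset K.$$

Here $f_-$ and $p\not\equiv0$ are polynomials. Let $\alpha$ be the least integer for which $\partial_y^\alpha p(x,g(x))\not\equiv0$.

By analyticity, we may choose $Q$ so that this derivative has no zero on $Q$, the Hessian of $g$ has rank $\kappa\ge1$ on $Q$, and one first derivative of $g$ has no zero on $Q$. In the non-additive case, we also arrange that $\partial_1g$, $\partial_2g$ and $\mathcal W(g)$ have no zero on $Q$.

To bound accuracy from above, suppose $\|f-F\|_2\le e^{-2L}$ with $L$ large. By Markov's inequality, there is a set $Q'\subset Q$ with $|Q'|\ge|Q|/2$ such that

$$\int_{|y-g(x)|\le\tau}\big|F-f_--p\,\mathbf 1_{y>g(x)}\big|\,dy\le\tau e^{-L}\qquad(x\in Q').\tag{1}$$

It then suffices to bound $L$.

### A.2 An Interface Attracts Poles

**Lemma A.1.** *Let $p(t)=\sum_{j=\alpha}^{m}p_jt^j$, with $|p_j|\le b$ and $|p_\alpha|\ge1/b$. There are $c,C>0$, depending only on $\alpha,m,b$, with the following property. If $R$ is rational of degree at most $D$, where $D\ge1$, and*

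$$\int_{-1}^1|R-p\,\mathbf 1_{t>0}|\,dt\le e^{-L},\qquad L\ge C\log(2D),$$

*then $R$ has at least $cL^2$ poles in $|t|<e^{-cL}$.*

*Proof.* By integrability, $R$ has no pole on $[-1,1]$. The map $t(z)=(z-z^{-1})/(2i)$ sends the unit disc conformally onto the complement of $[-1,1]$ in the Riemann sphere, and $t(e^{i\vartheta})=\sin\vartheta$.

Let $B$ be the Blaschke product whose zeros are the at most $D$ poles of $R\circ t$ in the disc. Write $h^*(z)=\overline{h(\bar z)}$, and put

$$\tilde p(z)=z^mp(t(z)),\qquad \Theta=(1+z^2)\,z^m\,\tilde p^*BB^*.$$

Then $\tilde p$ is a polynomial and $\oint(R\circ t)\,\Theta\,dz=0$. On the circle, $|\Theta|\le C|\cos\vartheta|$. The hypothesis therefore shows that the integral of $(p\circ t)\Theta$ over the upper semicircle is $O(e^{-L})$. Moving this contour to the diameter gives

$$\int_{-1}^1|\tilde p(z)|^2|B(z)|^2\,dz\le Ce^{-L}.$$

Let $\beta=1/(8\alpha+4)$ and $I=[e^{-2\beta L},e^{-\beta L}]$. For $s\in I$ we have $|\tilde p(1-s)|\ge cs^\alpha$. Hence $\int_I|B(1-s)|^2\,ds/s\le Ce^{-L/2}$. Since $\int_I ds/s=\beta L$, Jensen's inequality yields

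$$\int_I\log\frac1{|B(1-s)|}\,\frac{ds}s\ge\frac{\beta L^2}4.$$

For a zero $a$ of $B$, put $r=|1-a|$. At $z=1-s$,

$$\Big|\frac{1-\bar az}{z-a}\Big|^2=1+\frac{(1-|a|^2)(1-z^2)}{|z-a|^2}\le\Big(\frac{r+s}{r-s}\Big)^2.$$

Thus each zero contributes at most

$$\int_0^\infty\log\Big|\frac{r+s}{r-s}\Big|\frac{ds}s=\frac{\pi^2}2.$$

The zeros with $r\ge e^{-\beta L/2}$ together contribute at most $CDe^{-\beta L/2}\le1$. So at least $cL^2$ zeros have $r<e^{-\beta L/2}$. They correspond to poles of $R$ with $|t|\le2e^{-\beta L/2}$. □

Combining the lemma with (1) gives the following statement.

> **(P)** If $x\in Q'$, the function $F(x,\cdot)$ is rational of degree at most $D$, and $L\ge C\log(2D)$, then $F(x,\cdot)$ has at least $cL^2$ poles within $e^{-cL}$ of $g(x)$.

### A.3 Exceptional Sets

**Lemma A.2.** *Let $g$ be as in Theorem 3.3. If the complex affine function $\Lambda$ has coefficient vector of norm one, then*

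$$|\{x\in Q:|\Lambda(x,g(x))|\le s\}|\le C\sqrt s.$$

*Proof.* After subdividing $Q$, we may assume $\partial_e^2g\ne0$ on $Q$ for a fixed unit vector $e$. The real or imaginary part of $\Lambda(x,g(x))$ has the form $u=w\cdot x+\omega g(x)+b$ with $|(w,\omega,b)|\ge1/2$.

Choose constants $0<c_1\ll c_2\ll1$. If $|\omega|\ge c_1$, then $|\partial_e^2u|\ge c$. If $|\omega|<c_1$ and $|w|\ge c_2$, then $|\partial_{w/|w|}u|\ge c$. Otherwise $|u|\ge c$. In each case, the one-dimensional sublevel estimate on parallel lines gives the claim. □

**Lemma A.3.** *Let $U$ be smooth and plurisubharmonic on a fixed complex neighbourhood of $Q$, with $|U|\le B$. For small $s>0$,*

$$\int_Q\Big(\max_{z\in\mathbb C^{d-1},\,|z|_\infty\le s}U(x+z)-U(x)\Big)\,dx\le CB\sqrt s.$$

*Proof.* The Poisson kernel of the polydisc of radius $\sqrt s$ equals $1+O(\sqrt s)$ at points with $|z|_\infty\le s$. So the maximum is at most $CB\sqrt s$ plus the average of $U(x+w)$ over the torus $|w_i|=\sqrt s$.

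Fix a smooth cutoff $\chi\ge\mathbf 1_Q$ supported near $Q$, and set $\Psi(w)=\int\chi(x)U(x+w)\,dx$. The integrand in the lemma is nonnegative, so it suffices to prove that $\Psi$ is $CB$-Lipschitz near $0$.

Transferring derivatives to $\chi$ shows that $\Psi$ and its first two derivatives in $\operatorname{Re}w$ are $O(B)$. Since $\Psi$ is subharmonic in each $w_i$, we get $\partial^2_{\operatorname{Im}w_i}\Psi\ge-CB$. A function of size $O(B)$ on a fixed interval, with second derivative at least $-CB$, has first derivative $O(B)$ on the middle half. This bounds the remaining first derivatives of $\Psi$. □

### A.4 Proof of the Zero Estimate

*Proof of Theorem 3.3.* Put $\theta=\eta^{1/6}$. Normalize each $\Lambda_j$ as in Lemma A.2, and write

$$v=A\Big/\prod_j\Lambda_j,\qquad \deg A\le M.$$

After scaling $v$, the largest coefficient of $A$ has modulus one.

**Step 1: Discarding exceptional lines.**

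Expand

$$A(x,g(x)+\theta^5t)=\sum_{\mu=0}^Ma_\mu(x)t^\mu.$$

The vector $\mathbf a=(a_\mu)$ is holomorphic and bounded by $C^M$ on a fixed complex neighbourhood of $Q$. We keep the points $x\in Q$ that satisfy three conditions:

1. $|\Lambda_j(x,g(x))|\ge\theta$ for every $j$.
2. $|\mathbf a(x)|\ge\theta^{10M}$.
3. The function $U=\log(|\mathbf a|^2+\theta^{20M})$ satisfies $U(x+z)\le U(x)+1$ for all complex $z$ with $|z|_\infty\le\theta$.

By Lemma A.2, the first condition fails on a set of measure at most $CM\sqrt\theta$. By Lemma A.3, the third fails on a set of measure at most $CM\sqrt\theta\log(1/\theta)$.

For the second, write $A=\sum_\nu A_\nu(x)y^\nu$. Some $A_\nu$ has supremum at least $C^{-M}$ on $Q$. Also $|A_\nu(x)|\le C^M\theta^{-5M}|\mathbf a(x)|$. By the Remez inequality, the second condition fails on a set of measure at most $C\theta^5$.

The total discarded measure is at most $\theta^{1/3}=\eta^{1/18}$. Suppose that $v(x_0,\cdot)$ has at least $3J$ zeros in the stated disc at a retained point $x_0$. We derive a contradiction.

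**Step 2: Rescaling to the osculating paraboloid.**

Choose a complex $(d-1)\times\kappa$ matrix $V$ of bounded norm with $V^{\mathsf T}\operatorname{Hess}g(x_0)V=I$. For $(\xi,t)$ in the unit polydisc of $\mathbb C^\kappa\times\mathbb C$, substitute

$$x=x_0+\theta^2V\xi,\qquad y=g(x_0)+\theta^2\nabla g(x_0)\cdot V\xi+\tfrac12\theta^4\,\xi\cdot\xi+\theta^5t.$$

All dot products are bilinear. Taylor's formula gives $y-g(x)=\theta^5(t+O(\theta))$.

By condition 1, each $\Lambda_j$ varies by a factor $1+O(\theta)$ on this polydisc. By conditions 2 and 3 and Cauchy's estimate,

$$|\mathbf a(x)-\mathbf a(x_0)|\le C\theta|\mathbf a(x_0)|.$$

Consequently, a constant multiple $W(\xi,t)$ of $v$ is holomorphic on the polydisc and satisfies

$$|W(\xi,t)-H(t)|\le CM^2\theta,\qquad H(t)=\sum_{\mu=0}^Mh_\mu t^\mu,\quad h_\mu=\frac{a_\mu(x_0)}{\max_\nu|a_\nu(x_0)|}.\tag{2}$$

The polynomial $H$ has at least $3J$ zeros in $|t|\le\theta$.

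**Step 3: A differential equation of low order.**

In the new variables, each denominator has the form

$$\Lambda=w\cdot\xi+\omega\Big(t+\frac{\xi\cdot\xi}{2\theta}\Big)+b.$$

Introduce the operators

$$X_i=\xi_i\partial_t-\theta\,\partial_{\xi_i},\qquad D_a=\frac\theta2\Delta_\xi+t\,\partial_t^2+\Big(a+1-\frac\kappa2\Big)\partial_t.$$

Both $\partial_t\Lambda=\omega$ and $X_i\Lambda=-\theta w_i$ are constants. With the constant $\sigma=\frac\theta2w\cdot w-\omega b$, we also have

$$\frac\theta2\nabla_\xi\Lambda\cdot\nabla_\xi\Lambda=\sigma+\omega\Lambda-\omega^2t,\qquad\frac\theta2\Delta_\xi\Lambda=\frac{\kappa\omega}2.$$

The chain rule now gives the key identity

$$D_a\Lambda^{-a}=a(a+1)\,\sigma\,\Lambda^{-a-2}.$$

For multi-indices $|\beta|\le J$ and integers $0\le j\le J$, set

$$T_{\beta,j}=X^\beta\,\partial_t^{\,3J-|\beta|-2j}\,D_{2j-1}\cdots D_3D_1,$$

where the last product is empty for $j=0$. Each $T_{\beta,j}$ sends $1/\Lambda$ to a constant multiple of $\Lambda^{-1-3J}$. Hence all the functions $T_{\beta,j}W$ lie in one space of dimension at most $M$.

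Their number is $(J+1)\binom{J+\kappa}{\kappa}>J^{\kappa+1}/\kappa!\ge M$. So there is a relation

$$\sum_{\beta,j}c_{\beta,j}T_{\beta,j}W=0,\qquad\max|c_{\beta,j}|=1.\tag{3}$$

Let $\beta^0$ be a multi-index at which the maximum is attained, and put $S(t)=\sum_{j=0}^Jc_{\beta^0,j}t^j$.

**Step 4: The equation becomes a recurrence.**

Call a number *negligible* if its modulus is at most $M^{C'J}\theta$, for some $C'$ depending only on $g$ and $Q$. Let $T^0_{\beta,j}$ denote $T_{\beta,j}$ with $\theta$ replaced by $0$.

Each $T_{\beta,j}$ is a product of at most $3J$ factors. A factor computes a Taylor coefficient of order $n$ from at most $\kappa+2$ coefficients of order at most $n+2$, with weights $O((n+J)^2)$. Also $J=O(M)$. By (2) and Cauchy's estimate, the coefficients of $T_{\beta,j}(W-H)$ of order at most $M+J$ are therefore negligible. The same holds for $(T_{\beta,j}-T^0_{\beta,j})H$, because every term in its expansion contains a factor $\theta$.

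Put $\gamma=1-\kappa/2$. Since $D_at^\nu=\nu(\nu+a-\kappa/2)t^{\nu-1}$, we obtain

$$T^0_{\beta,j}t^\mu=\xi^\beta\,\frac{\mu!}{r!}\,\frac{\Gamma(\mu+j+\gamma)}{\Gamma(\mu+\gamma)}\,t^r,\qquad r=\mu+j-3J,$$

when $r\ge0$. The result is zero when $r<0$. Define

$$\tilde H(t)=\sum_{\mu\ge2J}\tilde h_\mu t^\mu,\qquad\tilde h_\mu=\frac{\mu!}{\Gamma(\mu+\gamma)}\,h_\mu,$$

with $h_\mu=0$ for $\mu>M$. Because $J\ge\kappa$, the multiplier of $h_\mu$ lies between $1$ and $\mu^\kappa$.

For $0\le r\le M$, extract the coefficient of $\xi^{\beta^0}t^r$ from (3). This shows that

$$\frac{\Gamma(r+3J+\gamma)}{r!}\sum_{j=0}^Jc_{\beta^0,j}\,\tilde h_{r+3J-j}$$

is negligible. The prefactor is at least one, and the sum vanishes for $r>M$. Thus every coefficient of $S\tilde H$ of order at least $3J$ is negligible.

**Step 5: The zeros contradict the recurrence.**

Factor $H=H_1\prod_{i=1}^{3J}(t-t_i)$ with $|t_i|\le\theta$. On the unit circle, $|H_1|\le2(M+1)$, so $H-t^{3J}H_1=O(JM\theta)$ there. Hence $h_\mu$ is negligible for every $\mu<3J$.

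Write $\|\cdot\|$ for the largest modulus of a coefficient. Together with Step 4, we have shown that $\|S\tilde H\|$ is negligible. Moreover $\|\tilde H\|\ge1$, since a coefficient of $H$ of modulus one must have index at least $3J$.

For any polynomial $Y$ of degree less than $n$ and any $a\in\mathbb C$,

$$\|(t-a)Y\|\ge\max(1,|a|)\,\|Y\|/n.$$

This follows by synthetic division, starting from the top coefficient if $|a|\le1$ and from the bottom one otherwise. Apply it to each linear factor of $S$. The modulus of the leading coefficient of $S$, times the product of $\max(1,|a|)$ over its roots, is at least $2^{-J}\|S\|=2^{-J}$. We conclude that

$$(2M+2J)^{-J}\le\|S\tilde H\|\le M^{C'J}\theta.$$

This is impossible when $\eta\le M^{-CJ}$ with $C$ large. □

### A.5 Construction of the Networks

We prove that, for every target and every $\ell\ge2$,

$$\operatorname{acc}(\mathcal X(N_1,\dots,N_\ell))\ge c\sqrt{N_1^{1/d}N_2\cdots N_\ell}.\tag{4}$$

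The summands of $f$ can be treated side by side, so take $f=G\operatorname{sgn}P$ with $|P|\le1$ on $K$.

**Step 1: Zolotarev functions.**

We use the following classical facts [1, 13]. Let $\mathbf K$ be the complete elliptic integral of the first kind, as a function of the modulus. For $0<\eta<1$, put

$$m(\eta)=\frac\pi2\,\frac{\mathbf K(\sqrt{1-\eta^2})}{\mathbf K(\eta)}.$$

Then $m(\eta)\le\log(4/\eta)$ and $m(\eta)\,m(\sqrt{1-\eta^2})=\pi^2/4$. For each $k\ge1$, there is a real function

$$Z(s)=\alpha_0s+\sum_{j=1}^k\frac{\alpha_js}{s^2+c_j^2},\qquad c_j>0,$$

that maps $[0,1]$ into itself and $[\eta,1]$ into $[\tilde\eta,1]$, where $m(\tilde\eta)=m(\eta)/(2k+1)$.

Compose $\ell$ such functions, each adapted to the output interval of the previous one. Take $k_1\asymp N_1^{1/d}$ and $k_i\asymp N_i$ for $i\ge2$, with small implicit constants. Set

$$s_i=Z_i\circ\cdots\circ Z_1\circ P,\qquad n=\prod_i(2k_i+1),$$

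and start from $\eta=e^{-\sqrt n}$. Then $|s_\ell|\le1$ on $K$. Wherever $|P|\ge\eta$,

$$|s_\ell-\operatorname{sgn}P|\le16\exp\Big(-\frac{\pi^2n}{2\log(4/\eta)}\Big).$$

By the Remez inequality, $|K\cap\{|P|<\eta\}|\le C\eta^c$. Hence $\|f-Gs_\ell\|_2\le Ce^{-c\sqrt n}$.

It remains to realize $Gs_\ell$ as a uniform limit of networks. Call a finite family of functions *available* at a layer if affine combinations of that layer's outputs can approximate all its members simultaneously, uniformly on $K$, to any tolerance. Cauchy activations are uniformly continuous. So available functions may be used as inputs to the next layer, and availability is preserved under uniform limits.

**Step 2: The first layer.**

All polynomials of degree at most $D$ are available with $O(D^d)$ neurons. Indeed, $O(D^{d-1})$ directions $w$ suffice for the powers $(w\cdot x)^j$, $j\le D$, to span them.

The activation $\phi(z)=(z+1)/(z^2+1)$ has no vanishing Taylor coefficient at $0$. Use the neurons $\phi(\nu\epsilon\,w\cdot x)$ for $\nu=0,\dots,D$. Their $j$-th difference in $\nu$, divided by $\epsilon^j$, tends to $\phi^{(j)}(0)(w\cdot x)^j$ as $\epsilon\to0$.

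**Step 3: The second layer.**

Write $s_1=A/B$, with polynomials of degree $O(k_1)$ and $B>0$. Then

$$s_2=\alpha_0\frac{AB}{B^2}+\sum_{j=1}^{k_2}\alpha_j\frac{AB}{A^2+c_j^2B^2}.$$

A quotient $a/b$ of polynomials with $b>0$ on $K$ costs two neurons, because

$$\frac ab=\lim_{\epsilon\to0}\frac1\epsilon\Big(\frac1b-\frac1{b+\epsilon ab}\Big),\qquad\frac1z=\lim_{\lambda\to0}\frac z{z^2+\lambda^2}.$$

Passing a function on unchanged costs one neuron, since $z=\lim_{\lambda\to\infty}\lambda^2z/(z^2+\lambda^2)$. Thus $G$, $s_2$ and $Gs_2$ are available with $O(k_2)$ neurons. This layer reads only seven polynomials:

$$G,\quad A^2,\quad B^2,\quad A^3B,\quad AB^3,\quad GA^3B,\quad GAB^3.$$

**Step 4: Further layers.**

Suppose $G$, $s$ and $Gs$ are available. For $\phi(s)=s/(s^2+c^2)$ and $\tilde\phi(s)=c/(s^2+c^2)$, direct differentiation gives

$$G\phi(s)=-(Gs)\,\phi'(s)-cG\,\tilde\phi'(s).$$

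Each term on the right costs two neurons, by the formula $u\phi'(s)=\lim_{\epsilon\to0}(\phi(s+\epsilon u)-\phi(s))/\epsilon$. So $G$, $Z_i(s)$ and $GZ_i(s)$ are available at the next layer with $O(k_i)$ neurons. Induction proves (4) and Remark 3.5.

**Step 5: Polynomial rates.**

Apply Jackson's theorem to a ramp of slope $\sqrt k$. This gives a polynomial of degree at most $k$, uniformly bounded on $[-1,1]$, that is within $Ck^{-1/2}$ of $\operatorname{sgn}t$ for $k^{-1/2}\le|t|\le1$. Hence $f$ is within $Ck^{-c}$ in $L^2$ of a polynomial of degree $O(k)$.

By Step 2, that polynomial is a limit of shallow XNets of width $O(k^d)$. It is also a sum of $O(k^{d-1})$ ridge polynomials, so it belongs to $\mathcal K_{\rm rat}(Ck^d)$. Therefore $\mathcal X(N)$, $\mathcal K_{\rm rat}(N)$ and $\mathcal K(N)$ all have accuracy at least $c\log N$.

### A.6 Proofs of Theorems 3.2 and 3.4

Appendix A.5 gives all the lower bounds on accuracy. For the upper bounds, use the setting of Appendix A.1.

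**Any depth.** On a line, the outputs of layer $i$ can be written over a common denominator, with numerators and denominator of degree at most $\prod_{j\le i}2N_j$. This follows by induction on $i$. So $F(x,\cdot)$ has degree at most $D=\prod_j2N_j$. By (P), either $L<C\log(2D)$ or $cL^2\le D$. In both cases $L\le C\sqrt D$.

**One hidden layer.** By partial fractions, $F$ is a constant plus $2N$ multiples of reciprocals of affine functions $\Lambda_j$, which we normalize. If $L\ge C\log N$, then (P) shows that each $x\in Q'$ satisfies $|\Lambda_j(x,g(x))|\le e^{-cL}$ for some $j$. Lemma A.2 gives $|Q|/2\le CNe^{-cL/2}$. Hence $L\le C\log N$. This completes the proof of Theorem 3.4.

**Two hidden layers.** Partial fractions in the second layer give

$$F=\gamma_0+\sum_{k=1}^{2N_2}\frac{\gamma_k}{v_k}.$$

Each $v_k$ is a real shallow network plus a nonzero imaginary constant. So $v_k\not\equiv0$, and Theorem 3.3 applies with $M=2N_1+1$. The constant term uses $\Lambda=1$.

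Suppose $L\ge C(J\log M+\log N_2)$ with $C$ large, and let $\eta=e^{-cL}$ be the radius in (P). The exceptional sets of all the $v_k$ have total measure at most $2N_2\eta^{1/18}<|Q'|$. Choose $x\in Q'$ outside them.

The order of a pole of $F(x,\cdot)$ is at most the sum of the orders of vanishing of the $v_k(x,\cdot)$ at that point. Thus (P) and Theorem 3.3 give

$$cL^2\le6JN_2.$$

In all cases, then, $L\le C(\sqrt{JN_2}+J\log M)$. Since $J\asymp N_1^{1/(\kappa+1)}$, Theorem 3.2 follows. □

### A.7 Proof of Theorem 3.1

Use the setting of Appendix A.1, with $F\in\mathcal K(N)$. We may assume $L\ge C_1\log N$ for a large constant $C_1$. Write the inner sums as $u_q(x)+\phi_{q,d}(y)$.

**Step 1: Inner edges are locally injective.**

Consider the knots of the edges $\phi_{q,d}$, together with the complex zeros and poles of the derivatives of their nonconstant pieces. There are $O(N)$ such points. One first derivative of $g$ is bounded away from zero. So, on a set $Q''\subset Q'$ of measure at least $|Q|/4$, the value $g(x)$ stays at distance at least $c/N$ from all of them.

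For $x\in Q''$, let $\psi$ be a nonconstant piece that is active at $g(x)$. Then $|\psi''/\psi'|\le CN^2$ within distance $c/(2N)$ of $g(x)$. Hence, on a complex disc $\mathcal D_x$ about $g(x)$ of radius $c'/N^2$,

$$\Big|\frac{\psi'}{\psi'(g(x))}-1\Big|\le\frac12,\qquad|\psi^{(j)}|\le CN^{2j}|\psi'(g(x))|\quad(1\le j\le4).\tag{5}$$

In particular, $\psi$ is holomorphic and injective on $\mathcal D_x$.

**Step 2: Rational edges.**

If $F\in\mathcal K_{\rm rat}(N)$, then $F(x,\cdot)$ has degree at most $N^2$. By injectivity, it has at most $\sum_q\deg\Phi_q\le N$ poles in $\mathcal D_x$. So (P) gives $cL^2\le N$.

For a ball, the defining polynomial $P$ is a sum of univariate quadratics. Taking one Zolotarev function of degree comparable to $N$ as the outer edge gives accuracy at least $c\sqrt N$, as in Appendix A.5. This proves (a).

**Step 3: An additive surface must follow the interface.**

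Now assume the hypotheses of (b), and put $\eta=e^{-L/(2\alpha+2)}$. We claim that for each $x\in Q''$ there are a nonconstant active piece $\psi$ of some $\phi_{q,d}$, and a number $\zeta$ that is a knot of $\Phi_q$ or a finite pole of one of its pieces, such that

$$u_q(x)+\psi(z)=\zeta\quad\text{for some complex }z\text{ with }|z-g(x)|\le\eta.\tag{6}$$

If not, the function

$$R(t)=\eta^{-\alpha}(F-f_-)(x,g(x)+\eta t)$$

agrees on $[-1,1]$ with one rational function of degree $O(N^2)$ that has no pole in the unit disc. By (1), it is within $e^{-L/2}$ in $L^1(-1,1)$ of $\eta^{-\alpha}p(x,g(x)+\eta t)\mathbf 1_{t>0}$. This contradicts Lemma A.1.

There are $O(N^2)$ choices of $(q,\psi,\zeta)$, so one choice works on a set $E$ of measure at least $cN^{-2}$. Subdivide $Q$ into squares of side comparable to $\delta=\eta^{1/4}$. In one of them, $E$ has density at least $cN^{-2}$. Fix a point $x^0\in E$ in this square, and put

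$$Y=\frac{\psi\circ g}{\psi'(g(x^0))}.$$

By (5), the derivatives of $Y$ of orders one to four are $O(N^8)$ on the square. By (6), there are univariate functions $a,b$ such that

$$Y(x)=a(x_1)+b(x_2)+O(\eta)$$

at the points of $E$ in the square.

**Step 4: The web curvature must be small.**

Two applications of the Cauchy–Schwarz inequality show that the quadruples $(x_1,x_1',x_2,x_2')$ whose four corners lie in $E$ have density at least $cN^{-8}$ in the corresponding four-dimensional cube. For these quadruples,

$$Y(x_1,x_2)-Y(x_1',x_2)-Y(x_1,x_2')+Y(x_1',x_2')=O(\eta).$$

Replace $Y$ by its cubic Taylor polynomial at $x^0$. This changes the left side by $O(N^8\delta^4)=O(N^8\eta)$. By the Remez inequality, the resulting cubic polynomial is $O(N^{32}\eta)$ on the whole four-dimensional cube.

Setting $(x_1',x_2')=x^0$ isolates the mixed Taylor terms. With subscripts denoting derivatives, it follows that $Y_{12}$, $Y_{112}$ and $Y_{122}$ are $O(N^{32}\delta)$ at $x^0$.

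Since $Y_1/Y_2=g_1/g_2$, we have

$$\mathcal W(g)=\mathcal W(Y)=\partial_1\Big(\frac{Y_{12}}{Y_1}\Big)-\partial_2\Big(\frac{Y_{12}}{Y_2}\Big).$$

At $x^0$, the denominators equal $g_1(x^0)$ and $g_2(x^0)$, so they are bounded away from zero. Hence

$$c\le|\mathcal W(g)(x^0)|\le CN^{40}\delta=CN^{40}e^{-L/(8\alpha+8)}.$$

This gives $L\le C\log N$. Step 5 of Appendix A.5 supplies the matching lower bound on accuracy, which proves (b). □
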